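# Identification of FIR Systems from Binary Output Measurements with Non-Mixing Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns a Finite Impulse Response (FIR) system of known order and known parameter norm, driven by a stationary Gaussian input and observed through a fixed threshold. Mestrah, Oualla, Pouliquen and Pigeon obtained a mean-square error $\mathcal O(N^{-1})$ for $\rho$-mixing inputs. We remove the mixing condition. The noise may be any sequence that is independent of the input and bounded on a fixed fraction of the samples used. A new algorithm, which does not know the input spectrum, has mean-square error $\mathcal O(N^{-1})$ whenever the input has a spectral density in $L^{1+\varepsilon}$. For a known spectral measure without atoms, this rate is attainable in the worst case if and only if the measure is not singular. For a known spectral measure whose auto-correlation tends to zero, we also determine the minimax rate in probability.

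**Index Terms**—Binary sensor, FIR system, long memory, instrumental variable, minimax rate.

## I. INTRODUCTION

A binary sensor only tells whether a signal exceeds a threshold. Such sensors are cheap, but the estimation of a model from their readings depends strongly on the excitation. An input that is recorded during normal operation may stay correlated over very long times, and so may the disturbance. We ask how much of this dependence can be tolerated without losing the usual accuracy.

Existing methods differ mainly in what they require from the input and the noise. Periodic inputs are used in [2], a known noise distribution in [3], and independent identically distributed (IID) inputs in [4]. The recent work [5] allows nonstationary noise with zero conditional median and obtains a mean-square error $\mathcal O(N^{-2/3})$ for bounded IID inputs, without knowing the parameter norm. For Gaussian inputs, Bussgang's theorem [6] leads to correlation methods. They are analyzed in [7] under short-range dependence, in [8] for independent regressors, and by Mestrah et al. [1] for $\rho$-mixing inputs. Theorem 1 of [1], which gives a mean-square error $\mathcal O(N^{-1})$, is our starting point.

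More is known for unquantized outputs. Goldenshluger and Polyak [9] treat arbitrary noise independent of a random input. Robinson and Hidalgo [10] recover the $\sqrt N$ rate under long memory by frequency weighting. A threshold does not commute with filtering, so that analysis does not carry over to binary data.

Our first contribution is an algorithm with mean-square error $\mathcal O(N^{-1})$ for every Gaussian input with a spectral density in $L^{1+\varepsilon}$, without knowledge of that density. This class contains all $\rho$-mixing Gaussian inputs. It also contains long-memory inputs on which the algorithm of [1] has an arbitrarily poor polynomial rate. Our second contribution concerns known spectral measures without atoms. We give a necessary and sufficient condition for the rate $N^{-1}$, and the minimax rate in probability when the auto-correlation tends to zero. We know of no earlier result of this type for binary outputs.

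All upper bounds are uniform over noise sequences that are bounded on a fixed fraction of the samples used. Random noise must be independent of the input. The assumption stated in [1] is only that it is uncorrelated with the input, but subsection IV-C shows that this does not ensure identifiability.

Section II sets the problem. Section III gives the algorithms and their analysis. Section IV contains examples, and section V a conclusion.

## II. PROBLEM STATEMENT

Let $\theta=(h_0,\dots,h_n)^T$ and $\varphi_t=(u_t,\dots,u_{t-n})^T$. The system and the sensor are

$$x_t=\theta^T\varphi_t,\qquad y_t=x_t+v_t,\qquad s_t=\operatorname{sign}(y_t-C)=\operatorname{sign}(x_t-c_t),\tag{1}$$

where $c_t=C-v_t$ and $\operatorname{sign}0=1$. The **objective** is to recover $\theta$ from $\{u_t,s_t\}_{t=1}^N$.

Put $T=\{t:N/3<t\le 2N/3\}$ and $m=|T|$. Our algorithms use the outputs at times in $T$. Fix $B>0$ and $p\in(0,1)$. The following assumptions hold throughout.

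- **A.1** The input is stationary, zero mean and Gaussian, with $R(k)=\mathbb E[u_tu_{t+k}]=\int_{[0,\pi]}\cos(k\omega)\,d\mu(\omega)$ and $\mu\ne0$.
- **A.2** The noise belongs to the set $\mathcal V_N$ of deterministic sequences with $|v_t|\le B$ for at least $pm$ indices $t\in T$.
- **A.3** The order $n\ge1$ is given.
- **A.4** The norm $\|\theta\|>0$ is given. After rescaling, $\|\theta\|=1$.

The algorithms use none of $B$, $p$, $C$. We call $\mu$ *singular* if its absolutely continuous part is zero.

*Remark 1:* Random noise independent of the input is handled by conditioning, which adds at most $4\,\mathbb P(v\notin\mathcal V_N)$ to the mean-square error. For suitable $B$ and $p$, this term is $\mathcal O(N^{-1})$ for every stationary $\rho$-mixing noise, with no moment condition. Indeed, the centered sum of the $m$ indicators $1_{\{|v_t|\le B\}}$ then has fourth moment at most $m^{2+o(1)}$ [14]. By (G4) below, the term is also $\mathcal O(N^{-1})$ for stationary Gaussian noise whose correlations decay at any polynomial rate.

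We take $N$ large and set $L=\lfloor N/8\rfloor$ and $\langle k\rangle=1+|k|$. We split $[0,\pi]$ into consecutive intervals $I_0,\dots,I_{L-1}$ of equal length, with midpoints $\omega_l=\pi(l+\frac12)/L$ and masses $\mu_l=\mu(I_l)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants. These may depend on $\mu,n,B,p,C$ and on the $\varepsilon$ and $w$ introduced below, but never on $N,\theta,v$. The notation $\sup_{\theta,v}$ refers to unit vectors $\theta$ and to $v\in\mathcal V_N$.

## III. IDENTIFICATION ALGORITHM

Subsection III-A describes the algorithm for an unknown spectrum, subsection III-B a version for a known spectrum, and subsection III-C analyzes both.

### A. Principle

Let $f_x$ be the density of $x_t$. For any linear filter $\zeta_t$ of the input, Bussgang's identity reads

$$\mathbb E[\zeta_ts_t]=2f_x(c_t)\,\mathbb E[\zeta_t\varphi_t^T]\,\theta .$$

The method of [1] takes $\zeta_t=u_{t-i}$. For a zero mean sequence $\zeta$, define the seminorm $\|\zeta\|_*$ by

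$$\|\zeta\|_*^2=\text{largest eigenvalue of the covariance matrix of }(\zeta_t)_{t\in T}.$$

We will see that this quantity controls the error in the direction of the estimate. We therefore build an instrument for which it is bounded, by clipping the input in each narrow frequency band. This is related to the frequency weighting of [10] and to the phase transform of [11].

Fix an even function $w\in C^\infty(\mathbb R)$, supported in $[-1,1]$ and not identically zero. For $0\le k<L$, let

$$w_k(\tau)=L^{-1/2}w(\tau/L)\cos(\omega_k\tau),\qquad U_k(t)=\sum_\tau w_k(\tau)u_{t+\tau}.$$

With $\psi(x)=\operatorname{erf}(x/\sqrt2)$, the instrument is

$$z_t=\frac1L\sum_{k=0}^{L-1}\sum_\tau w_k(\tau)\,\psi\big(U_k(t+\tau)\big).\tag{2}$$

For $0\le i,j\le n$, compute

$$\hat r_i=\frac1m\sum_{t\in T}z_{t-i}s_t,\qquad \hat M_{ij}=\frac1m\sum_{t\in T}z_{t-i}u_{t-j},\qquad \hat\theta=\frac{\hat M^{-1}\hat r}{\|\hat M^{-1}\hat r\|}.\tag{3}$$

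Only $u_1,\dots,u_N$ are involved. When an estimate is undefined, it is set to a fixed unit vector.

### B. Geometric interpretation and formulation for a known spectrum

Consider all filters $\zeta_t=\sum_{|\tau|\le2L+n}g_\tau u_{t+\tau}$ with $\|\zeta\|_*\le1$. The vectors $\mathbb E[\zeta_t\varphi_t]$ form a symmetric convex set $\mathcal K\subset\mathbb R^{n+1}$. Its width in a direction measures the excitation that can be used in that direction.

If $\mu$ is known and has no atom, choose a vector $Z_t$ of $n+1$ such filters with $\mathbb E[Z_t\varphi_t^T]=\kappa I$ and $\kappa$ maximal. This is a convex program with a compact feasible set. The second estimate is

$$\tilde r=\frac1m\sum_{t\in T}Z_ts_t,\qquad \tilde\theta=\tilde r/\|\tilde r\|.\tag{4}$$

For a unit vector $d\in\mathbb R^{n+1}$, let $D(\omega)=\sum_jd_je^{\mathrm ij\omega}$. The sequence $d^T\varphi_t$ has spectral measure $\nu_d=|D|^2\mu$. The size of $\mathcal K$ is governed by

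$$J_N=\min_{\|d\|=1}\ \sum_{l=0}^{L-1}\sqrt{\nu_d(I_l)}.\tag{5}$$

The number $J_N^2$ will play the role of an effective sample size.

### C. Analysis

**Theorem 1:** Assume A.1–A.4, and let $\hat\theta$ be given by (3).

(a) If $\mu$ has a density $f\in L^{1+\varepsilon}$ for some $\varepsilon>0$, then

$$\sup_{\theta,v}\mathbb E\|\hat\theta-\theta\|^2\lesssim N^{-1}.$$

(b) If $\mu$ is any nonsingular measure, then $\sup_{\theta,v}\mathbb P(\|\hat\theta-\theta\|>N^{-1/2+\varepsilon})\to0$ for every $\varepsilon>0$.

By the Helson–Sarason theorem, a $\rho$-mixing Gaussian sequence has a spectral density in $L^q$ for every finite $q$ [15, Ch. V]. Part (a) thus covers every input allowed in [1]. The lower bounds on empirical quantities assumed there are not needed.

**Theorem 2:** Assume A.1–A.4 and that $\mu$ has no atom.

(a) There is $c>0$ such that every estimator $\theta^*$ satisfies

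$$\sup_{\theta,v}\mathbb P\big(\|\theta^*-\theta\|\ge c/J_N\big)\ge1/4 .$$

This holds even if $\theta^*$ uses $\mu$ and the unquantized outputs.

(b) If $R(k)\to0$, there is $K$ such that the estimate (4) satisfies, for all $\lambda>0$,

$$\limsup_{N\to\infty}\ \sup_{\theta,v}\mathbb P\big(\|\tilde\theta-\theta\|>\lambda/J_N\big)\le K/\lambda^2 .$$

**Theorem 3:** Assume A.1–A.4 and that $\mu$ has no atom. Let $\mathcal R_N=\inf_{\theta^*}\sup_{\theta,v}\mathbb E\|\theta^*-\theta\|^2$, where $\theta^*$ may use $\mu$. If $\mu$ is not singular, then $\mathcal R_N\asymp N^{-1}$, and (4) attains this rate. If $\mu$ is singular, then $N\mathcal R_N\to\infty$.

The proofs use four standard facts on zero mean, jointly Gaussian variables [12], [13].

- **(G1)** $\mathbb E[YF(X)]=\sum_i\mathbb E[YX_i]\,\mathbb E[\partial_iF(X)]$ for smooth $F$ with derivatives of polynomial growth.
- **(G2)** Suppose that all correlations between two Gaussian spaces are at most $\varrho$. Then conditional expectation maps the Hermite component of order $j$ of the first into that of the second, with norm at most $\varrho^j$.
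- **(G3)** Weighting the probability by $e^{Y-\operatorname{Var}Y/2}$ keeps the covariances and shifts each variable $X$ by $\mathbb E[XY]$.
- **(G4)** For a vector $b=(b_t)_{t\in T}$ and $y>0$, $\mathbb P(\|b\|>\mathbb E\|b\|+y)\le\exp(-y^2/(2\|b\|_*^2))$.

We also use the elementary inequality

$$\big\|r/\|r\|-\theta\big\|\le2\|r-\alpha\theta\|/\alpha\qquad(\alpha>0).\tag{6}$$

If $\mu$ is not singular, let $\mu^0$ have density $\min(f,1)$, where $f$ is the density of the absolutely continuous part. If $\mu$ is singular and $R(k)\to0$, let $\mu^0=\mu$. In both cases $0\ne\mu^0\le\mu$, the cosine coefficients of $\mu^0$ tend to zero, and $\mu^0$ has no atom. Hence

$$\int|D|^2(1\pm\cos k\omega)\,d\mu^0\gtrsim1\qquad(\|d\|=1,\ k\ne0).\tag{7}$$

Indeed, for each $k$ the integral is positive and continuous in $d$, and it tends to $\int|D|^2d\mu^0>0$ uniformly in $d$. So in both cases the covariance matrix of $(d^T\varphi_t,d^T\varphi_r)$ has eigenvalues $\asymp1$, uniformly in $d$ and $t\ne r$.

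**Lemma 1:** If $P(\omega)=\sum_{t=1}^Ng_te^{\mathrm it\omega}$ with real $g_t$, then

$$\sup_{I_l}|P|^2\lesssim N\sum_j\langle l-j\rangle^{-2}\int_{I_j}|P|^2d\omega.\tag{8}$$

A zero mean stationary sequence $\zeta$ with spectral measure $\nu$ satisfies $\|\zeta\|_*^2\lesssim N\max_l\nu(I_l)$.

*Proof:* The polynomial $P$ equals its convolution with the de la Vallée Poussin kernel of order $N$. This kernel is $\lesssim N\langle N\omega\rangle^{-2}$ in absolute value on $[-\pi,\pi]$. The Cauchy–Schwarz inequality and the evenness of $|P|$ give (8). Summing over $l$ gives $\int|P|^2d\nu\lesssim N\max_l\nu(I_l)\sum_t g_t^2$. ∎

The next lemma replaces the mixing condition. Its first part is a calculation of the type used in Price's theorem [16].

**Lemma 2:** Let $(\zeta_t,\chi_t)_{t\in T}$ be zero mean and jointly Gaussian, with $\operatorname{Var}\chi_t\asymp1$.

(a) Suppose that $\mathbb E[\zeta_t\chi_t]=0$ for all $t$, and that the covariance matrices of $(\chi_t,\chi_r)$, $t\ne r$, have eigenvalues $\asymp1$. Then, uniformly in the real numbers $c_t$,

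$$\mathbb E\Big(\sum_t\zeta_t\operatorname{sign}(\chi_t-c_t)\Big)^2\lesssim m\|\zeta\|_*^2 .$$

(b) For square integrable $g_t(\chi_t)$, we have $\operatorname{Var}\sum_tg_t(\chi_t)\lesssim\|\chi\|_*^2\sum_t\operatorname{Var}g_t(\chi_t)$.

*Proof:* (a) Write $S_t=\operatorname{sign}(\chi_t-c_t)$ and $k_{tr}=\mathbb E[\zeta_t\chi_r]$. For $t\ne r$, let $f_{tr}\lesssim1$ be the density of $(\chi_t,\chi_r)$. Apply (G1) twice to smooth approximations of the signs. Every term containing $k_{tt}$ or $k_{rr}$ vanishes, and in the limit

$$\mathbb E[\zeta_t\zeta_rS_tS_r]=\mathbb E[\zeta_t\zeta_r]\,\mathbb E[S_tS_r]+4k_{tr}k_{rt}f_{tr}(c_t,c_r).$$

For $t=r$ only the first term is present, since $S_t^2=1$. The first terms sum to $\mathbb E[S^T\operatorname{Cov}(\zeta)S]\le m\|\zeta\|_*^2$.

For any unit vector $g$ we have $\sum_tg_tk_{tr}\le\|\zeta\|_*(\operatorname{Var}\chi_r)^{1/2}$. Thus $\sum_tk_{tr}^2\lesssim\|\zeta\|_*^2$, and $\sum_{t,r}|k_{tr}k_{rt}|\le\sum_{t,r}k_{tr}^2\lesssim m\|\zeta\|_*^2$.

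(b) Expand each $g_t$ in normalized Hermite polynomials. The terms of order $j\ge1$ give a quadratic form whose matrix is the $j$-th entrywise power of the correlation matrix of $\chi$. Entrywise multiplication by a correlation matrix does not increase the operator norm. ∎

Suppose that $\mu$ is not singular. We may realize $u$ as the sum of two independent stationary Gaussian sequences with spectral measures $\mu^0$ and $\mu-\mu^0$. Accordingly, $x_t=a_t+b_t$, with $\sigma_a^2=\operatorname{Var}a_t\asymp1$ and $\|a\|_*\lesssim1$. Let $f_a$ be the density of $a_t$, and define

$$\alpha=\frac2m\sum_{t\in T}f_a(c_t-b_t),\qquad Q=\frac1m\sum_{t\in T}b_t^2 .$$

Jensen's inequality over the indices with $|v_t|\le B$ gives a constant $K_1$ such that

$$\alpha^{-2}\lesssim e^{K_1Q}.\tag{9}$$

The random gain $\alpha$ may converge very slowly, but the normalization of the estimate removes it.

**Lemma 3:** Let $\mu$ be nonsingular. Let $\zeta$ be a linear filter of $u$ with $\|\zeta\|_*\lesssim1$, and put

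$$e=\frac1m\sum_{t\in T}\zeta_ts_t-\alpha\,\mathbb E[\zeta_0x_0].$$

Then $\mathbb E e^2\lesssim N^{-1}$. If $\mu$ has no atom, then also $\mathbb E[e^2/\alpha^2]\lesssim N^{-1}$.

*Proof:* Let $k=\mathbb E[\zeta_0x_0]$, so that $|k|\lesssim1$, and let $\zeta'_t=\zeta_t-ka_t/\sigma_a^2$. Then $\|\zeta'\|_*\lesssim1$ and $\mathbb E[\zeta'_tx_t]=0$. We have $e=e_1+ke_2$ with

$$e_1=\frac1m\sum_t\zeta'_ts_t,\qquad e_2=\frac1{m\sigma_a^2}\sum_ta_ts_t-\alpha .$$

Lemma 2(a) and (7) give $\mathbb Ee_1^2\lesssim N^{-1}$. Since $\mathbb E[a_ts_t\mid b]=2\sigma_a^2f_a(c_t-b_t)$, Lemma 2(b) applied conditionally on $b$ gives $\mathbb E[e_2^2\mid b]\lesssim N^{-1}$. This proves the first claim.

Now let $Y$ be a linear combination of the $b_t$. Under the weighting (G3), the shift of $x_t$ only changes the thresholds, in which Lemma 2(a) is uniform. The shift of $\zeta'$ has squared Euclidean norm at most $\|\zeta'\|_*^2\operatorname{Var}Y$. Together with the conditional bound on $e_2$, this gives

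$$\mathbb E[e^2\exp Y]\lesssim N^{-1}(1+\operatorname{Var}Y)\exp(\tfrac12\operatorname{Var}Y)\lesssim N^{-1}\exp(\operatorname{Var}Y).$$

Take $Y=(2K_1/m)^{1/2}\sum_t\xi_tb_t$ and average over independent standard normal $\xi_t$. If $\lambda_i$ are the eigenvalues of $\operatorname{Cov}(b)$, we obtain

$$\mathbb E[e^2\exp(K_1Q)]\lesssim N^{-1}\prod_i(1-4K_1\lambda_i/m)^{-1/2}.$$

Without atoms, $\max_l\mu_l\to0$, so $\max_i\lambda_i=o(m)$ by Lemma 1. Also $\sum_i\lambda_i\lesssim m$. The product is therefore bounded, and (9) concludes. ∎

We turn to the instrument (2). The filter $w_k$ has the real transfer function $W_k(\omega)=\sum_\tau w_k(\tau)\cos\omega\tau$. For every fixed $q$,

$$\sup_{I_l}|W_k|\lesssim\sqrt L\,\langle k-l\rangle^{-q},\qquad \sum_kW_k(\omega)^2=\sum_\tau w(\tau/L)^2\cos^2\omega\tau .\tag{10}$$

The bound follows by repeated summation by parts. The identity follows from $\sum_k\cos(\omega_kj)=0$ for $0<|j|<2L$.

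Let $\sigma_k^2=\operatorname{Var}U_k(t)$ and $\beta_k=\sqrt{2/\pi}\,(1+\sigma_k^2)^{-1/2}$. Write $z=\bar z+\eta$, where $\bar z$ is obtained from (2) by replacing $\psi(U_k)$ with $\beta_kU_k$. Then $\bar z$ is a linear filter of $u$. Put $M_{ij}=\mathbb E[\bar z_{t-i}u_{t-j}]$.

Let $\Pi_l$ be the spectral projection of the time shift onto the frequencies $\pm I_l$, acting on square integrable functions of $u$.

**Lemma 4:** We have $\|\bar z\|_*+\|\eta\|_*\lesssim1$, also when the sum over $k$ is restricted to any subset. If $\mu$ is not singular, then $M$ is symmetric and $\lambda_{\min}(M)\gtrsim1$.

*Proof:* The stationary sequences $\beta_kU_k$ and $\psi(U_k)-\beta_kU_k$ have zero mean and bounded variance. By the triangle inequality and (10),

$$\|\Pi_l\bar z_0\|_{L^2}+\|\Pi_l\eta_0\|_{L^2}\lesssim L^{-1}\sum_k\sup_{I_l}|W_k|\lesssim L^{-1/2}.$$

Both spectral measures thus give mass $\lesssim1/L$ to each $I_l$, and Lemma 1 applies.

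The transfer function of $\bar z$ is $L^{-1}\sum_k\beta_kW_k^2$. Hence $M$ is symmetric and, for unit $d$,

$$d^TMd\ge L^{-1}\sum_k\beta_kG_k,\qquad G_k=\int W_k^2|D|^2d\mu^0 .$$

By (10) and (7), we have $G_k\lesssim1$, $L^{-1}\sum_kG_k\gtrsim1$ and $L^{-1}\sum_k\sigma_k^2\lesssim1$. The indices with $\sigma_k^2>H$ contribute $\lesssim1/H$ to $L^{-1}\sum_kG_k$. For a large constant $H$, the other indices contribute $\gtrsim1$, and they satisfy $\beta_k\gtrsim1$. ∎

It remains to control the nonlinear part $\eta$, which depends on the same record as the outputs. Fix $\varepsilon\in(0,1]$ and put

$$P_l=1+L\mu_l,\qquad\Lambda=L^{-1}\sum_lP_l^{1+\varepsilon}\ge1 .$$

**Lemma 5:** Let $\mu$ be nonsingular. Let $\chi_t=d^T\varphi_t$ with $\|d\|=1$, and let $g_t$ be measurable with $|g_t(x)|\le1+|x|$. Then, for $0\le i\le n$,

$$\mathbb E\Big(\sum_{t\in T}\eta_{t-i}\,g_t(\chi_t)\Big)^2\lesssim\Lambda^2N .$$

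*Proof:* There are four parts.

• *Weights.* Define

$$\Delta_{kl}=P_l^{\varepsilon/4}\langle k-l\rangle^{-2},\qquad A_k=\sum_l\Delta_{kl}\sqrt{\mu_l},\qquad\gamma_{kj}=\sum_l\Delta_{kl}\Delta_{jl}.$$

Let $\Lambda_k=\sum_l\langle k-l\rangle^{-2}P_l^{1+\varepsilon}\ge1$. Hölder's inequality gives

$$LA_k^2\lesssim\Lambda_k^{(1+\varepsilon/2)/(1+\varepsilon)},\qquad\sum_j\gamma_{kj}\lesssim\Lambda_k^{(\varepsilon/2)/(1+\varepsilon)}.$$

Since $\sum_k\Lambda_k\lesssim L\Lambda$, it follows that

$$\sum_kA_k^2+\sum_{k,j}\gamma_{kj}A_k^2\lesssim\Lambda.\tag{11}$$

Fix a small constant $\delta_0$, specified below. By (11), the number of indices with $A_k>\delta_0$ is $\lesssim\Lambda$. Each contributes to $\eta_t$ a term with $L^4$ norm $\lesssim L^{-1/2}$. Their total contribution to the sum in the lemma has $L^2$ norm $\lesssim\Lambda\sqrt N$. We delete these indices from $\eta$.

• *Correlations.* Fix $t,r\in T$ and let $F=g_t(\chi_t)g_r(\chi_r)$. Let $V$ be a vector formed by an orthonormal basis of $\operatorname{span}(\chi_t,\chi_r)$. By (7), every element $h$ of this span with unit variance satisfies $\|\Pi_lh\|_{L^2}\lesssim\sqrt{\mu_l}$.

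Take two remaining indices $k,j$ and any times $t',r'$. Let $\xi,\xi'$ be standard normal, independent of each other and of $u$, and put

$$X=\frac{U_k(t')+\xi}{\sqrt{1+\sigma_k^2}},\qquad X'=\frac{U_j(r')+\xi'}{\sqrt{1+\sigma_j^2}},\qquad\Psi(x)=\operatorname{sign}x-\sqrt{2/\pi}\,x .$$

The variables $X,X'$ are standard normal, and

$$\mathbb E[\Psi(X)\mid u]=\psi(U_k(t'))-\beta_kU_k(t'),\qquad\mathbb E\Psi(X)=\mathbb E[X\Psi(X)]=0.\tag{12}$$

Using $\min(1,y)\le y^{\varepsilon/2}$ and (10) with $q\ge4/\varepsilon$, we get $\min(1,\|\Pi_lU_k(t')\|_{L^2})\lesssim\Delta_{kl}$. Hence $\|\Pi_l\mathbb E[X\mid u]\|_{L^2}\lesssim\Delta_{kl}$, and likewise for $X'$. Set $\gamma=\mathbb E[XX']$, $\lambda=\mathbb E[XV]$ and $\lambda'=\mathbb E[X'V]$. Summing over the bands gives

$$|\gamma|\lesssim\gamma_{kj},\qquad\|\lambda\|\lesssim A_k,\qquad\|\lambda'\|\lesssim A_j .$$

We choose $\delta_0$ so that $\|\lambda\|,\|\lambda'\|\le1/10$.

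Any $Y\in\operatorname{span}(X,X')$ with unit variance is a combination of $U_k(t')+\xi$ and $U_j(r')+\xi'$. Its coefficients are at most $1$ in absolute value, because of $\xi$ and $\xi'$. So $\|\Pi_l\mathbb E[Y\mid u]\|_{L^2}\lesssim\Delta_{kl}+\Delta_{jl}$. All correlations between $\operatorname{span}(X,X')$ and $\operatorname{span}V$ are therefore $\lesssim A_k+A_j$.

• *One pair of bands.* We claim that

$$\big|\operatorname{Cov}(\Psi(X)\Psi(X'),F)\big|\lesssim\gamma_{kj}(A_k^2+A_j^2)+A_k^2A_j^2.\tag{13}$$

Suppose first that $|\gamma|>1/10$, so that $\gamma_{kj}\gtrsim1$. The function $\Psi(X)\Psi(X')$ is even, so its nonconstant Hermite components have order at least two. By (G2) the covariance is $\lesssim(A_k+A_j)^2$, which gives (13).

Suppose now that $|\gamma|\le1/10$. Regard

$$\Phi(\gamma,\lambda,\lambda')=\mathbb E[\Psi(X)\Psi(X')(F-\mathbb EF)]$$

as a function of the covariance parameters on the set $|\gamma|,\|\lambda\|,\|\lambda'\|\le1/10$, with $F$ a fixed function of $V$. On this set the covariance matrix of $(X,X',V)$ is within $1/4$ of the identity, and $|F|\lesssim1+\|V\|^2$. Differentiating the Gaussian density shows that all derivatives of $\Phi$ up to order four are bounded by a constant.

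We have $\Phi(\gamma,0,0)=0$ by independence, and $\Phi(\gamma,-\lambda,-\lambda')=\Phi(\gamma,\lambda,\lambda')$ because $\Psi$ is odd. So $\partial_\gamma\Phi$ and its gradient in $(\lambda,\lambda')$ vanish at $\lambda=\lambda'=0$. Therefore

$$|\Phi(\gamma,\lambda,\lambda')-\Phi(0,\lambda,\lambda')|\lesssim|\gamma|\,(\|\lambda\|^2+\|\lambda'\|^2).$$

At $\gamma=0$ and $\lambda=0$, the variable $X$ is independent of $(X',V)$. There $\Phi$ contains the factor $\mathbb E\Psi(X)$ and $\nabla_\lambda\Phi$ contains the factor $\mathbb E[X\Psi(X)]$. Both vanish by (12), for every $\lambda'$. The same holds with $\lambda$ and $\lambda'$ exchanged. Taylor's formula of order two in each of these variables gives $|\Phi(0,\lambda,\lambda')|\lesssim\|\lambda\|^2\|\lambda'\|^2$. This proves (13).

• *Summation.* We have $\sum_\tau|w_k(\tau)|\lesssim\sqrt L$. The variables $X,X'$ are independent given $u$. Hence (12), (13) and (11) give

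$$\big|\operatorname{Cov}\big(\eta_{t-i}\eta_{r-i},\,g_t(\chi_t)g_r(\chi_r)\big)\big|\lesssim\Lambda^2/L .$$

The second moment in the lemma is the sum of these $m^2$ covariances and of

$$\sum_{t,r}\mathbb E[\eta_{t-i}\eta_{r-i}]\,\mathbb E[g_t(\chi_t)g_r(\chi_r)]\le\|\eta\|_*^2\sum_t\mathbb E\,g_t(\chi_t)^2\lesssim N .$$

The last bound uses Lemma 4. ∎

**Proof of Theorem 1:** We may take $\varepsilon\le1$. We first bound the errors in $\hat r$ and $\hat M$, and then the error in $\hat\theta$.

• Apply Lemma 3 to $\bar z_{t-i}$ and Lemma 5 to $g_t(x_t)=s_t$. This gives

$$\hat r=\alpha M\theta+e,\qquad\mathbb E\|e\|^2\lesssim\Lambda^2/N .$$

By the Gaussian fourth moment formula, the variance of $\sum_t\bar z_{t-i}u_{t-j}$ equals

$$\sum_{t,r}\Big(\mathbb E[\bar z_{t-i}\bar z_{r-i}]R(t-r)+\mathbb E[\bar z_{t-i}u_{r-j}]\,\mathbb E[\bar z_{r-i}u_{t-j}]\Big).$$

As in Lemma 2(a), this is at most $2mR(0)\|\bar z\|_*^2$. Lemma 5 with $g_t(\chi_t)=u_{t-j}$ then gives $\mathbb E\|\hat M-M\|^2\lesssim\Lambda^2/N$.

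• If $\|\hat M-M\|\le\lambda_{\min}(M)/2$, then $\|\hat M^{-1}\|\lesssim1$ and

$$\hat M^{-1}\hat r-\alpha\theta=\hat M^{-1}\big(e+\alpha(M-\hat M)\theta\big).$$

By (6), $\|\hat\theta-\theta\|\lesssim\|e\|/\alpha+\|\hat M-M\|$. In the opposite case this inequality holds because $\|\hat\theta-\theta\|\le2$. With (9), for every $H>0$,

$$\mathbb E\big[\|\hat\theta-\theta\|^2\,1_{\{Q\le H\}}\big]\lesssim e^{K_1H}\Lambda^2/N.\tag{14}$$

In case (a), Jensen's inequality gives $\Lambda\lesssim1+\int f^{1+\varepsilon}$. By Lemma 1,

$$\|b\|_*^2\lesssim\max_lP_l\le(L\Lambda)^{1/(1+\varepsilon)}.$$

For a large constant $H$, (G4) gives $\mathbb P(Q>H)\le\exp(-cN^{\varepsilon/(1+\varepsilon)})$ with $c>0$. So (14) proves (a).

In case (b), we have $\max_lP_l\lesssim L$ and $\sum_lP_l\lesssim L$, so $\Lambda\lesssim N^\varepsilon$. Also $\mathbb P(Q>H)\lesssim1/H$. Apply (14) with $\varepsilon/2$ in place of $\varepsilon$, use Markov's inequality, and let $N$ and then $H$ tend to infinity. ∎

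**Proof of Theorem 2:** For a unit vector $d$, write $\nu=\nu_d$, $\nu_l=\nu(I_l)$, $\chi_t=d^T\varphi_t$ and $J(d)=\sum_l\sqrt{\nu_l}$. Since $\mu$ has no atom, $J(d)\ge\nu([0,\pi])/\max_l\sqrt{\nu_l}$ tends to infinity uniformly in $d$. Thus $J_N\to\infty$.

Put $\rho_l=\sum_j\langle l-j\rangle^{-2}\sqrt{\nu_j}>0$. Using $\langle i+j\rangle\le\langle i\rangle\langle j\rangle$, we have

$$\rho_l\ge\langle l-j\rangle^{-2}\rho_j\ge\langle l-j\rangle^{-2}\sqrt{\nu_j},\qquad\sum_l\rho_l\asymp J(d).\tag{15}$$

• *Lower bound.* We use Le Cam's two-point method. Let $d$ attain the minimum in (5). Let $v$ be zero mean, stationary, Gaussian and independent of $u$. Give it variance $(1-p)B^2/8$ and a spectral density proportional to $\rho_j$ on $I_j$. This density is $\asymp N\rho_j/J_N$. By Markov's inequality, $\mathbb P(v\notin\mathcal V_N)\le1/8$.

Let $\Sigma$ be the covariance matrix of $(v_1,\dots,v_N)$. By (8) and (15),

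$$\sup_{I_l}|P|^2\lesssim N\sum_j\frac{\rho_j}{\rho_l}\int_{I_j}|P|^2d\omega\lesssim\frac{J_N}{\rho_l}\,g^T\Sigma g .$$

Let $\omega\in I_l$, and let $y$ be either $(\cos t\omega)_{t\le N}$ or $(\sin t\omega)_{t\le N}$. Then $y^T\Sigma^{-1}y=\sup_g(g^Ty)^2/g^T\Sigma g\lesssim J_N/\rho_l$. Integrating against $\nu$ gives, for $\chi=(\chi_t)_{t\le N}$,

$$\mathbb E[\chi^T\Sigma^{-1}\chi]\lesssim J_N\sum_l\nu_l/\rho_l\le J_N^2 .$$

Take a unit vector $\theta_0\perp d$, and let $\theta_\pm=\sqrt{1-\delta^2}\,\theta_0\pm\delta d$ with $\delta=c/J_N$. The Kullback–Leibler divergence between the two laws of $(u,y_1,\dots,y_N)$ is $2\delta^2\,\mathbb E[\chi^T\Sigma^{-1}\chi]$. For small $c$ it is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$.

Since $\|\theta_+-\theta_-\|=2\delta$, any estimator has error at least $\delta$ with probability at least $3/8$ under one of the two laws. Removing the event $\{v\notin\mathcal V_N\}$ and conditioning on $v$ proves (a).

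• *Size of $\kappa$.* Let $d$ be any unit vector, and define

$$\mathcal J(\omega)=\Big(\frac{\sin(L\omega/2)}{L\sin(\omega/2)}\Big)^4,\qquad G(\omega)=\sum_l\rho_l^{-1}\big(\mathcal J(\omega-\omega_l)+\mathcal J(\omega+\omega_l)\big).$$

The function $G$ is a nonnegative cosine polynomial of degree less than $2L$. On $I_j$ it satisfies $G\gtrsim1/\rho_j$ and, by (15),

$$G\sqrt{\nu_j}\lesssim\sum_l\langle l-j\rangle^{-4}\sqrt{\nu_j}/\rho_l\lesssim1 .$$

Let $\zeta$ be $\chi$ filtered by $G$. Lemma 1 gives $\|\zeta\|_*\lesssim\sqrt N$. By the Cauchy–Schwarz inequality,

$$d^T\mathbb E[\zeta_t\varphi_t]=\int G\,d\nu\gtrsim\sum_l\frac{\nu_l}{\rho_l}\ge\frac{J(d)^2}{\sum_l\rho_l}\gtrsim J_N .$$

The support function of $\mathcal K$ is thus $\gtrsim J_N/\sqrt N$ in every direction. Being convex, $\mathcal K$ contains a centered ball with a radius of this order. Choosing points of this ball on the coordinate axes shows that

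$$\kappa\gtrsim J_N/\sqrt N.\tag{16}$$

• *Upper bound.* Assume $R(k)\to0$, so that (7) holds. For unit $d\perp\theta$ we have $\mathbb E[d^TZ_tx_t]=0$. By Lemma 2(a), the component $\tilde r_\perp$ of $\tilde r$ orthogonal to $\theta$ satisfies $\mathbb E\|\tilde r_\perp\|^2\lesssim1/N$.

With $\sigma_x^2=\operatorname{Var}x_t$, the other component is

$$\theta^T\tilde r=\frac1m\sum_t\Big(\theta^TZ_t-\frac{\kappa x_t}{\sigma_x^2}\Big)s_t+\frac\kappa{m\sigma_x^2}\sum_tx_ts_t .$$

We have $\|x\|_*^2=o(N)$ by Lemma 1, and $N\kappa^2\to\infty$ by (16). By Lemma 2(a), the first term has second moment $\lesssim(1+\kappa^2\|x\|_*^2)/N=o(\kappa^2)$. By Lemma 2(b), the second has variance $o(\kappa^2)$. Its mean is $(2\kappa/m)\sum_tf_x(c_t)\gtrsim\kappa$ by A.2.

So $\theta^T\tilde r\gtrsim\kappa$ with probability tending to one, uniformly in $\theta$ and $v$. On this event, (6) gives $\|\tilde\theta-\theta\|\lesssim\|\tilde r_\perp\|/\kappa$. Markov's inequality and (16) prove (b). ∎

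**Proof of Theorem 3:** Theorem 2(a) gives $\mathcal R_N\gtrsim J_N^{-2}$. By the Cauchy–Schwarz inequality, $J_N\lesssim\sum_l\sqrt{\mu_l}\lesssim\sqrt N$.

• Suppose that $\mu$ is singular, and fix $\delta>0$. Some compact set of Lebesgue measure zero carries all the mass of $\mu$ except at most $\delta$. Only $o(L)$ intervals $I_l$ meet this set. Applying the Cauchy–Schwarz inequality separately to these intervals and to the others gives

$$\sum_l\sqrt{\mu_l}\le o(\sqrt L)+\sqrt{\delta L}.$$

Hence $J_N=o(\sqrt N)$ and $N\mathcal R_N\to\infty$.

• Suppose that $\mu$ is not singular. The numbers $\int_{I_l}|D|^2d\mu^0$ are $\lesssim1/L$ and their sum is $\gtrsim1$. Hence $J_N\gtrsim\sqrt N$. The bound (16), which did not use $R(k)\to0$, gives $\kappa\gtrsim1$. Lemma 3 applied to each component of $Z_t$ yields

$$\tilde r=\kappa\alpha\theta+e,\qquad\mathbb E[\|e\|^2/\alpha^2]\lesssim1/N .$$

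Inequality (6) concludes. ∎

## IV. EXAMPLES

The examples below are analytical, and all have $n=1$.

### A. First example: influence of long memory

Let $u$ be fractional Gaussian noise with $R(k)\sim ck^{-\gamma}$, where $0<\gamma<1$. Its spectral density is of order $\omega^{\gamma-1}$, so Theorem 1(a) gives a mean-square error $\mathcal O(N^{-1})$.

The algorithm of [1] is slower, even without noise. Take $\theta=(1,0)^T$, $v=0$ and $C\ne0$, so that $\bar s=\mathbb Es_t\ne0$. Let $\Gamma=\mathbb E[\varphi_t\varphi_t^T]$ and $d=(R(1),-R(0))^T$. Then $\chi_t=d^T\varphi_t$ is independent of $x_t$.

The variables $\chi_t(s_t-\bar s)$ and $\varphi_t\varphi_t^T-\Gamma$ have no Hermite component of order less than two. By (G2) their auto-covariances are $\mathcal O(k^{-2\gamma})$, so their sample means are $o_{\mathbb P}(N^{-\gamma/2})$. The unnormalized estimate $\hat\beta$ of [1] is bounded in probability, and its normal equations give

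$$d^T\Gamma\hat\beta=\frac{\bar s}N\sum_{t=1}^N\chi_t+o_{\mathbb P}(N^{-\gamma/2}).$$

The leading term is Gaussian with variance $\asymp N^{-\gamma}$, whereas $d^T\Gamma\theta=0$. The mean-square error of $\hat\beta/\|\hat\beta\|$ is therefore $\gtrsim N^{-\gamma}$.

### B. Second example: influence of a singular spectrum

Let $\mu$ be the natural measure on the symmetric Cantor set in $[0,\pi]$ with ratio $\varrho<1/2$. If $1/\varrho$ is not a Pisot number, then $R(k)\to0$ by a theorem of Salem [17]. Let $\delta=\log2/\log(1/\varrho)$.

At most $\mathcal O(N^\delta)$ intervals $I_l$ have positive mass, and each mass is $\mathcal O(N^{-\delta})$. Hence $J_N^2\asymp N^\delta$. By Theorem 2, the minimax error is of order $N^{-\delta/2}$ in probability.

### C. Third example: role of the assumptions

Uncorrelated noise is not sufficient. Let $u$ be standard white noise and $C=0$. The sequence

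$$v_t=|u_t|\operatorname{sign}u_{t-1}-\tfrac2\pi u_{t-1}$$

is stationary, has zero mean and is uncorrelated with every $u_r$. The system $(2,2/\pi)^T$ with noise $v$ and the system $(2,-2/\pi)^T$ with noise $-v$ have the same norm. Both produce $s_t=\operatorname{sign}u_t$.

Atoms cannot be allowed in Theorem 3. Let $u_t=2\xi+\xi_t$ with independent standard normal $\xi,\xi_t$, and let $v=0$ and $C=0$. Consider the event on which $\xi>\sqrt{\log N}$ and $\min_{0\le t\le N}\xi_t>-2\sqrt{\log N}$. It has probability $N^{-1/2-o(1)}$. On it, the systems $(1,0)^T$ and $(0,1)^T$ give identical data. Thus $\mathcal R_N\ge N^{-1/2-o(1)}$, although $\mu$ is not singular.

## V. CONCLUSION

For Gaussian inputs and noise satisfying A.2, the rate $N^{-1}$ does not require mixing. When the spectral measure is known and has no atom, this mean-square rate is attainable exactly when the measure has an absolutely continuous part. When the measure is unknown, the clipped instrument (2) attains it for every density in $L^{1+\varepsilon}$. For the other unknown nonsingular measures, we have proved only an error of order $N^{-1/2+\varepsilon}$ in probability, and we do not know whether the factor $N^\varepsilon$ can be removed. Sharp constants and non-Gaussian inputs also remain to be studied.
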